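# The Limits of Hashing for Revenue Optimization over Relevant Assortments

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who keeps a list of $N$ feasible assortments over $n$ items would like to find a near-optimal one for each multinomial logit customer without scanning the list. Tulabandhula, Sinha and Karra use locality sensitive hashing to obtain query time $O(nN^\rho\log\frac1\epsilon)$ with $\rho<1$. We ask how small $\rho$ can be for indexes of this kind.

Let prices lie in $[0,1]$, and fix the maximum assortment size $k$ and an additive tolerance $\epsilon\in(0,1)$. Put $t=k$ for arbitrary lists, and $t=\lceil k(\frac{1-\epsilon}{1+\epsilon})^2\rceil$ for lists closed under subsets, such as frequent itemsets. Scanning the feasible assortments of at most $t$ items gives $\rho=1-1/t$. We prove that this exponent is exactly optimal for indexes in which each cell stores one assortment chosen by a data-independent priority rule, even with adaptive queries and $\exp(n^{o(1)})$ cells. We also consider indexes with polynomially many buckets that are fitted to the data, have a description of $c_kN$ bits for a small constant $c_k$, and are scanned in an order fixed by the query. For these we prove $\rho\ge1-4/t$. Both bounds hold within these index models and use no complexity assumption.

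## 1. Introduction

Personalized assortment planning solves the same problem many times. The prices and feasible assortments are known in advance, while the preference weights change with every customer. When the feasible assortments come from transaction logs or business rules, they may have no description shorter than a list. It is then natural to index the list once and read only a small part of it for each customer.

Tulabandhula, Sinha and Karra (2020), following Sinha and Tulabandhula (2017), build such an index for the multinomial logit (MNL) model. They run a binary search on the revenue and answer each comparison by an approximate inner product search, implemented with locality sensitive hashing (LSH). The exponent $\rho$ in their running time depends on the approximation factor of a neighbor search among unit vectors. Moving the assortments and the query to the unit sphere rescales the comparisons, so the factor needed for a given revenue tolerance depends on the instance. This leaves open which exponent can be guaranteed, and whether a better embedding or a learned hash function would improve it.

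We answer these questions in two models of hashing. In both, the answer is governed by the integer $t$ from the abstract, which is the number of items that must be examined together to guarantee the tolerance. Our contributions are as follows.

- For data-independent indexes with $\exp(n^{o(1)})$ cells, the optimal exponent is exactly $1-1/t$ (Theorem 3.1 and Corollary 3.1). It is attained by a scan that uses no hashing. For $k=16$, the largest size in the experiments of Tulabandhula et al., and $\epsilon=0.1$, it equals $10/11$ for frequent itemsets and $15/16$ for arbitrary lists.
- In the same model we determine the trade-off with memory. When $N\ge n^t$, an index with $m$ cells needs about $(n/\log m)^t$ probes, and this is tight up to a power of $\log\log m$ (Proposition 3.1 gives the range).
- Fitting polynomially many buckets to the data, with up to $2^{-k}N/1000$ bits of description and a scan order fixed by the query, can increase the saving $1-\rho$ by a factor of at most four (Theorem 3.2 and Corollary 3.2).

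In particular, neither model admits an exponent $\rho<1$ that works for all assortment sizes, however large the tolerance $\epsilon<1$ is.

| Method | Memory | Exponent $\rho$ in $O(nN^\rho)$ |
|---|---|---|
| Scan of small assortments | the list | $1-1/t$ |
| Any priority index (data-independent) | $\exp(n^{o(1)})$ cells | at least $1-1/t$ |
| Any list index with advice (data-dependent) | $N^{O(1)}$ buckets, $2^{-k}N/1000$ bits of advice | at least $1-2/\lceil t/2\rceil$ |

*Table 1: Worst-case exponents for fixed $k$ and $\epsilon$. The models are defined in Section 2.3.*

The closest earlier bounds, by Ahle and Knudsen (2020) and Andoni, Jiang and Weinstein (2025), concern data-independent indexes for set containment on planted random instances. They do not give these exponents for sets of fixed size. Our first bound uses data points that just miss the query. Our second uses an algebraic family in which a point that matches the query in $t$ items must match it in all of them.

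Section 2 defines the problem and the models. Section 3 states the results and outlines the arguments, and Section 4 concludes. Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 Assortment Planning

There are $n\ge2$ items with prices $p_i\in[0,1]$. A customer is a vector $\mathbf v=(v_0,\dots,v_n)\in[0,1]^{n+1}$ with $v_0>0$. The revenue of an assortment $S$ is
$$R_{\mathbf v}(S)=\frac{\sum_{i\in S}p_iv_i}{v_0+\sum_{i\in S}v_i}.$$
The feasible family $\mathcal S$ consists of at most $N$ nonempty assortments, each with at most $k$ items. An assortment is *$\epsilon$-optimal* if it is feasible and its revenue is at least $\max_{S\in\mathcal S}R_{\mathbf v}(S)-\epsilon$. Throughout, $k$ and $\epsilon\in(0,1)$ are fixed, and implied constants may depend on them.

### 2.2 Classes of Feasible Assortments

A family is *hereditary* if it contains every nonempty subset of each of its members. The frequent itemsets of a transaction log form a hereditary family. Conversely, a hereditary family is the family of frequent itemsets of the log that lists its $D$ maximal members, at support threshold $1/D$.

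We treat two classes of families at once, and define the *level* of a class by
$$t=k\quad\text{for arbitrary families},\qquad t=\left\lceil k\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\right\rceil\quad\text{for hereditary families}.$$

### 2.3 Two Models of Hashing

In both models the index may be randomized and may depend on $n,N,k,\epsilon$ and the prices. Computation is free, and we charge only for access to the stored assortments.

**Definition 2.1.** A *priority index* consists of at most $m$ linear orders on the assortments of size at most $k$, chosen independently of $\mathcal S$. For each order, a cell stores the first feasible assortment in that order. The query algorithm sees $\mathbf v$ and the orders, reads at most $T$ cells adaptively, and outputs an assortment. The index is *$\epsilon$-optimal* if, for every family in the class and every $\mathbf v$, the output is $\epsilon$-optimal with probability at least $2/3$.

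This model contains data-independent hash tables under any embedding. To see this, give each bucket a fixed internal order. For each position in a bucket, create an order that starts with the bucket's members after that position. Reading its cell returns the next feasible member of the bucket, or shows that there is none. Polynomially many tables thus need polynomially many cells.

The model therefore covers LSH tables, tries and inverted lists, together with early stopping and any outer binary search. Rescaling the data by its largest norm makes no difference below, since that norm is the same for all our hard families with given parameters.

**Definition 2.2.** A *list index with advice* first computes a string of $b$ bits from $\mathcal S$. The string determines $m$ buckets, which are arbitrary collections of assortments, and a rule that maps each $\mathbf v$ to a sequence of buckets. Scanning a bucket $\mathcal B$ costs $1+|\mathcal B\cap\mathcal S|$. The query scans its sequence up to and including the first bucket that contains an $\epsilon$-optimal assortment. The index is *$\epsilon$-optimal with cost $T$* if, for every family in the class and every $\mathbf v$, this happens within total cost $T$ with probability at least $2/3$.

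With $b=0$ this is the list-of-points model of Andoni, Laarhoven, Razenshteyn and Waingarten (2017), with early stopping allowed. The advice can describe learned hash functions, cluster centers or a partition tree. Some limit on $b$ is necessary, because a query algorithm that is told all of $\mathcal S$ can select the optimal assortment at once.

## 3. Lower Bounds for Assortment Planning

### 3.1 The Role of the Level

The level gives a simple upper bound in both models.

**Lemma 3.1.** *For every family in the class and every $\mathbf v$, some feasible assortment with at most $t$ items is $\epsilon$-optimal. There are at most $\min\{N,n^t\}\le nN^{1-1/t}$ feasible assortments of this size.*

The level also turns assortment planning into a containment problem. Take a label set $\Sigma$ of size $\sigma$, and let the items be $[k]\times\Sigma$. A tuple $x\in\Sigma^k$ defines the assortment $S(x)=\{(i,x_i):i\in[k]\}$.

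Let $\mathcal D(x)$ be $\{S(x)\}$ in the arbitrary class, and the collection of nonempty subsets of $S(x)$ in the hereditary class. A set of tuples *generates* the union of the corresponding collections $\mathcal D(x)$.

For a set of items $Q$, write $Q_i=\{u:(i,u)\in Q\}$. Call $x$ *near* if $S(x)\subseteq Q$, and *far* if $|S(x)\cap Q|<t$.

**Lemma 3.2.** *There are fixed prices and a map $Q\mapsto\mathbf v(Q)$ with the following property. If $\mathcal S$ is generated by a set of tuples that includes a near tuple, then every $\epsilon$-optimal assortment for $\mathbf v(Q)$ contains at least $t$ items of $Q$.*

**Remark 3.1.** Suppose that we ask for a fraction $\alpha\in(0,1)$ of the optimal revenue. Both lemmas then hold with $t=\lceil\alpha k\rceil$ for hereditary families and $t=k$ for arbitrary ones. All results below follow for this criterion too. In the hereditary case, the hard customers can then be chosen to have no-purchase probability at least $1/2$ even when all items are displayed.

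### 3.2 First Bound: Data-Independent Indexes

**Theorem 3.1.** *There is a constant $c>0$, depending only on $k$, such that for all $n$ and $N$ and suitable prices, every $\epsilon$-optimal priority index satisfies*
$$T+1\ \ge\ c\,\min\left\{\frac N\ell,\ \Big(\frac n\ell\Big)^t\right\},\qquad\text{where }\ell=\log(mn).$$

The main step shows that a set of tuples fixed in advance cannot separate near tuples from far ones, unless it holds very few near tuples. Write $\mathrm{Near}$ and $\mathrm{Far}_t$ for these two sets of tuples, and put $f(A)=\sum_{x\in A}f(x)$.

**Lemma 3.3.** *Let $Q$ contain each item independently with probability $1/2$. Fix $f:\Sigma^k\to[0,1]$ and integers $t\ge0$ and $\lambda\ge1$. With probability at least $1-k(\sigma+1)^ke^{-\lambda/8}$,*
$$f(\mathrm{Near})\le5^k\big(f(\mathrm{Far}_t)+\lambda^t\sigma^{k-t}\big).$$

*Proof outline for Theorem 3.1.* We hide one random near tuple among about $N$ random far tuples. In every order, a far data point appears within an initial segment that holds an $O(\ell/N)$ fraction of all far tuples. By Lemma 3.3, this segment holds an $O(\ell/N+(\ell/n)^t)$ fraction of the near tuples. That fraction bounds the chance that one probe notices the hidden tuple.

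**Corollary 3.1.** *Among $\epsilon$-optimal priority indexes with $\exp(n^{o(1)})$ cells, the smallest $\rho$ for which $T=O(nN^\rho)$ is achievable for all $n$, $N$ and prices is $1-1/t$.*

At $N=n^t$, the theorem forces $N^{1-o(1)}$ probes. An implementation that spends time $\Theta(n)$ on each retrieved assortment therefore gains no polynomial factor over exhaustive search on these instances.

The dependence on memory is nearly tight as well.

**Proposition 3.1.** *For every integer $2\le s\le n$ there is a deterministic $\epsilon$-optimal priority index with $T\le\lceil n/s\rceil^t$ and $\log m=O(s\log s+\log n)$. Hence, for $N\ge n^t$ and $C\log n\le\ell\le n$ with $C$ a large constant, Theorem 3.1 is tight up to a factor $O((\log\ell)^t)$.*

### 3.3 Second Bound: Data-Dependent Indexes

In the instances above, the data is drawn after $Q$, so an index that inspects the data could learn $Q$. To defeat such an index, we need a family that is hard for many queries at once.

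**Theorem 3.2.** *Fix $\eta>0$ and $P\ge1$, and put $w=\lceil t/2\rceil$. There is an infinite sequence of pairs $(n,N)$, with $N=n^{w/2-o(1)}$ and suitable prices, on which every $\epsilon$-optimal list index with $m\le N^P$ buckets and $b\le2^{-k}N/1000$ bits of advice has cost*
$$T\ge N^{1-\eta}.$$

**Corollary 3.2.** *If $\epsilon$-optimal list indexes with these resources achieve cost $O(nN^\rho)$ for all $n$, $N$ and prices, then $\rho\ge1-2/\lceil t/2\rceil\ge1-4/t$. The exponent $1-1/t$ is achievable with one bucket and no advice.*

*The construction.* Fix an integer $M>1/\eta$ and let the integer $g$ tend to infinity. Put
$$W=w(M+1),\qquad d=2Mg^2,\qquad B=d^{\,g},\qquad L=B^{gwM}=d^{\,dw/2}.$$
Let $\Omega$ be the set of vectors $z(\tau)$ of $d$ polynomials in $\tau$, each of degree less than $w$ and with coefficients in $\{0,\dots,d-1\}$. Then $|\Omega|=L^2$.

We identify $z$ with the tuple $(z(1),\dots,z(k))$ over the label set $\Sigma=\{0,\dots,wk^wd-1\}^d$. Distinct elements of $\Omega$ share fewer than $w\le t$ items. The number of items is $n=k|\Sigma|=d^{\,d(1+o(1))}$, so $L=n^{w/2-o(1)}$.

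Let $\Lambda=(\Lambda_1,\dots,\Lambda_W)$ be $g\times d$ matrices whose entries are independent and uniform in $\{1,\dots,B\}$. Define
$$\varphi(z)=\big(\Lambda_1z(1),\dots,\Lambda_Wz(W)\big).$$
The preimages of points under $\varphi$ are called *fibers*. For $x\in\Omega$ and $j\in[W]$, put
$$u_j=\Lambda_jx(j),\qquad\psi_j(\tau)=\|\Lambda_jx(\tau)-u_j\|_2^2.$$
The *signature* of $x$ is $(u_j,\psi_j)_{j\in[W]}$. Together with $\Lambda$, it determines a set of items $Q(\Lambda,x)$ by
$$Q_i=\big\{y\in\Sigma:\ \|\Lambda_jy-u_j\|_2^2=\psi_j(i)\ \text{ for all }j\in[W]\big\}.$$

The sum of squares compresses $g$ linear equations into one test. This is why the signature reveals little beyond the fiber.

**Lemma 3.4.** *The tuple $x$ is near for $Q(\Lambda,x)$, and every $z\in\Omega$ with $\varphi(z)\ne\varphi(x)$ is far. For each $\Lambda$ there are at most $L^{1+1/M+o(1)}$ signatures.*

Next, no fixed set is concentrated on a fiber. The failure probability is small enough for a union bound over all buckets.

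**Lemma 3.5.** *(a) Two distinct elements of $\Omega$ lie in the same fiber with probability at most $1/L$.*

*(b) Fix $A\subseteq\Omega$ and put $q=\lceil g^{3/2}\rceil$. With probability at least $1-L^{1-g/M}$, every fiber contains at most $2d^{wq}(1+|A|/L)$ elements of $A$.*

Finally, advice can be used to design large buckets that happen to contain little data. The next lemma confines this effect to one small exceptional set. Let $\mu$ be the uniform measure on $\Omega$.

**Lemma 3.6.** *Let $z_1,\dots,z_{N_0}$ be independent and uniform in $\Omega$, and let $\nu(A)=|\{j:z_j\in A\}|$. Suppose that each $a\in\{0,1\}^b$ specifies sets $A^a_1,\dots,A^a_m\subseteq\Omega$, and that $a$ is chosen as a function of the sample. Then there is a function $Y$ of the sample, of entropy at most $2b+7$ nats, that determines $a$ and a set $U$ with $\mu(U)\le4(b+6)/N_0$. Moreover, with probability at least $0.99$,*
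$$N_0\,\mu(A_i^a\setminus U)\le4\nu(A_i^a)+8\ln(2m)\qquad\text{for all }i.$$

*Proof outline for Theorem 3.2.* We store about $L/100$ random elements of $\Omega$ and build the query from one of them, chosen at random. By Lemmas 3.4 and 3.5(a), the others are usually far. The advice carries little information about the chosen element, so we may treat that element as a fresh sample. By Lemmas 3.5(b) and 3.6, buckets of total cost $T$ cover only $TL^{o(1)}$ elements of its fiber outside $U$. A typical signature is shared by at least $L^{1-1/M-o(1)}$ elements, so $T$ must be about this large.

## 4. Concluding Remarks

For data-independent priority indexes of subexponential size, the best worst-case exponent is obtained by scanning short assortments. For list indexes with polynomially many buckets and limited advice, the saving $1-\rho$ is determined up to a factor of four. We have not closed that factor.

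These are not lower bounds for arbitrary algorithms. Priority cells cannot store counts or other aggregates. In a list index, what is found in one bucket cannot change the order of later buckets. Neither model covers a graph-based index whose description is larger than $N$ bits. The bounds are also worst-case, so they are consistent with the speed-ups observed on retail data. Identifying properties of real transaction logs that rule out our constructions is a natural next step.

## Appendix A. Additional Related Work

*Lower Bounds for Hashing*: Ahle and Knudsen (2020) bound list-of-points indexes for set similarity in terms of the densities of the sets. Andoni et al. (2025) adapt their bound to obtain $N^{1-1/\sqrt c}$ for partial match in dimension $c\log N$, and ask for a data-dependent analogue. Theorem 3.2 is data-dependent but has $n$ polynomial in $N$, so it does not settle their question. The use of far points that are correlated with the query goes back to O'Donnell et al. (2014). Limiting the description length of data-dependent hash functions follows Andoni and Razenshteyn (2016), who study approximate near neighbors.

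*Other Models*: Jukna and Seiwert (2020) use polynomial designs to prove limits on approximation by tropical circuits, with a threshold of the same type as $t/k$. The $\mathrm{OuMv}_k$ hypothesis of Jin and Xu (2022) asserts that containment queries with $t=k$ need time $n^{k-o(1)}$ for all algorithms. Theorem 3.1 proves the corresponding bound for priority indexes, and for every $t\le k$.

*Conditional Hardness*: Abboud et al. (2017), Rubinstein (2018) and Chen (2020) prove hardness of approximate similarity search under the strong exponential time hypothesis or the orthogonal vectors conjecture. They do not give explicit exponents for fixed $k$. Refutations of the exponential time hypothesis have since been announced (OpenAI, 2026; Claude, 2026), which is a further reason to seek unconditional bounds.

*Sources of the Techniques*: Testing a claimed polynomial at several points is the idea of the Aaronson–Wigderson protocol. Abboud et al. (2017) turn such tests into set containment. Using a positive quadratic form to force linear equations is Behrend's (1946) device. Counting independent tuples, as in Lemma 3.5, is standard for random linear maps (Zyablov and Pinsker, 1981; Alon et al., 1999). The exceptional set in Lemma 3.6 resembles the stored sparse rectangles of Larsen and Williams (2017). Lemma 3.1 is an elementary averaging argument, and Proposition 3.1 is a form of the Four Russians table method.

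## Appendix B. Proofs

### B.1 Proofs for the Level

For $\beta\in[0,1]$ and $V>0$, define
$$\Delta_\beta(V)=\frac V{1+V}-\frac{\beta V}{1+\beta V}=\frac{1-\beta}{1+\beta+\beta V+1/V}.$$
By the inequality of arithmetic and geometric means,
$$\sup_{V>0}\Delta_\beta(V)=\frac{1-\sqrt\beta}{1+\sqrt\beta}.\tag{1}$$
The right side is at most $\epsilon$ exactly when $\beta\ge(\frac{1-\epsilon}{1+\epsilon})^2$.

**Proof of Lemma 3.1.** The count is immediate, and there is nothing more to prove when $t=k$. So let $\mathcal S$ be hereditary, and rescale $\mathbf v$ so that $v_0=1$.

Let $S^*$ be optimal, with revenue $R^*$ and total weight $V$. We may assume that $|S^*|>t$ and $V>0$. A uniformly random $t$-subset of $S^*$ contains each item with probability $\beta'\ge\beta:=t/k$. Some such subset has revenue at least the expected numerator divided by the expected denominator. This ratio is
$$R^*\,\frac{\beta'(1+V)}{1+\beta'V}\ \ge\ R^*\,\frac{\beta(1+V)}{1+\beta V}.\tag{2}$$
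Since $R^*\le V/(1+V)$, the loss is at most $\Delta_\beta(V)$. By (1), this is at most $\epsilon$. ∎

**Proof of Lemma 3.2.** In the hereditary class, set all prices to $1$ and put $\beta=(t-1)/k$. By (1), we can choose $V$ with $\Delta_\beta(V)>\epsilon$. Set $v_0=\min\{1,k/V\}$. Give each item of $Q$ weight $v_0V/k$, and give all other items weight zero. A near tuple earns $V/(1+V)$. An assortment with fewer than $t$ items of $Q$ earns at most $\beta V/(1+\beta V)$, so it is not $\epsilon$-optimal.

In the arbitrary class, give the items $(1,u)$ price $1$ and all other items price $0$. For a small $\theta>0$, set $v_0=\theta^2$. An item $(1,u)$ has weight $\theta$ if it is in $Q$, and weight $0$ otherwise. Every other item has weight $0$ if it is in $Q$, and weight $1$ otherwise. A near tuple earns $1/(1+\theta)$, and any other tuple earns at most $\theta/(1+\theta)$. The difference exceeds $\epsilon$ for small $\theta$. ∎

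**Proof of Remark 3.1.** The right side of (2) is at least $(t/k)R^*$, which gives Lemma 3.1. In the hereditary construction, the ratio of the two revenues tends to $(t-1)/k<\alpha$ as $V\to0$. Taking also $V\le k/n$ makes the total item weight at most $v_0$. In the arbitrary construction the ratio is at most $\theta$, so we take $\theta<\alpha$. ∎

### B.2 Proofs for Data-Independent Indexes

**Proof of Lemma 3.3.** We use induction on $k$. If $t=0$, the claim follows from $f(\mathrm{Near})\le\sigma^k$. If $k=0$ and $t\ge1$, the empty tuple is both near and far. Now let $k,t\ge1$, and use primes for sets of tuples on coordinates $2,\dots,k$.

Put $f_u=f(u,\cdot)$ and $\gamma_u=f_u(\mathrm{Near}')$. The numbers $\gamma_u$ are independent of $Q_1$. Sort the labels by decreasing $\gamma_u$, and cut them into consecutive blocks of size $\lambda$, the last possibly shorter. Let $H$ be the first block.

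By Hoeffding's inequality, every full block has at least $\lambda/4$ labels outside $Q_1$, except with probability at most $\sigma e^{-\lambda/8}$. On this event, the sum of $\gamma_u$ over any block after the first is at most four times its sum over the labels of the preceding block that lie outside $Q_1$. Hence
$$f(\mathrm{Near})\le\sum_u\gamma_u\le\sum_{u\in H}\gamma_u+4\sum_{u\notin Q_1}\gamma_u.\tag{3}$$

For the first sum, apply the induction hypothesis with $(k-1,t-1)$ to all $\sigma$ functions $f_u$. If $x'\in\mathrm{Far}'_{t-1}$, then $(u,x')\in\mathrm{Far}_t$ for every $u$. Since $|H|\le\lambda$,
$$\sum_{u\in H}\gamma_u\le5^{k-1}\big(f(\mathrm{Far}_t)+\lambda^t\sigma^{k-t}\big).$$

For the second sum, condition on $Q_1$ and apply the hypothesis with $(k-1,t)$ to $\sigma^{-1}\sum_{u\notin Q_1}f_u$. If $u\notin Q_1$ and $x'\in\mathrm{Far}'_t$, then $(u,x')\in\mathrm{Far}_t$. Therefore
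$$\sum_{u\notin Q_1}\gamma_u\le5^{k-1}\big(f(\mathrm{Far}_t)+\lambda^t\sigma^{k-t}\big).$$

Substituting both bounds in (3) gives the inequality. The total failure probability is at most
$$\big[\sigma+(\sigma+1)(k-1)(\sigma+1)^{k-1}\big]e^{-\lambda/8}\le k(\sigma+1)^ke^{-\lambda/8}.\qquad∎$$

**Proof of Theorem 3.1.** Put $\sigma=\lfloor n/k\rfloor$, leaving any remaining items unused, and set
$$N_0=\lfloor2^{-k}N\rfloor-1,\qquad\lambda=\big\lceil8\ln\big(100km(\sigma+1)^{2k}\big)\big\rceil=O(\ell).$$
If $N_0<1$ or $\lambda>\sigma$, the minimum in the theorem is $O(1)$, and the claim holds for small $c$. Assume otherwise.

*The instance.* Draw $Q$ as in Lemma 3.3. Then draw $z_1,\dots,z_{N_0}$ uniformly from $\mathrm{Far}_t$ and $x$ uniformly from $\mathrm{Near}$, all independently. If either set is empty, use an arbitrary instance. These tuples generate a family with at most $N$ members, and the customer is $\mathbf v(Q)$. By averaging, fix the orders and the random bits of the algorithm so that it succeeds on this distribution with probability at least $2/3$.

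*Orders on tuples.* Each order $\pi$ induces an order on $\Sigma^k$. We compare tuples $y$ by the $\pi$-first member of $\mathcal D(y)$, breaking ties lexicographically. The content of the cell is determined by the first data tuple in this induced order.

The induced orders have at most $m\sigma^k$ nonempty initial segments in total. With probability at least $0.97$, Lemma 3.3 holds for the indicators of all these segments, and $\sigma/4\le|Q_i|<\sigma$ for all $i$. Fix such a $Q$.

*One probe.* Put $h=\lceil\lambda\sigma^k/N_0\rceil$. Let $A_\pi$ be the shortest initial segment containing $h$ far tuples, or all of $\Sigma^k$ if there is no such segment. It contains none of the $z_j$ with probability at most $e^{-\lambda}$. So, with probability at least $0.99$, every $A_\pi$ contains some $z_j$. Fix such a choice of the $z_j$.

Adding $x$ to the data can now change cell $\pi$ only if $x\in A_\pi$. By Lemma 3.3,
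$$\Pr[x\in A_\pi]\le\frac{5^k(h+\lambda^t\sigma^{k-t})}{(\sigma/4)^k}\le20^k\left(\frac\lambda{N_0}+2\Big(\frac\lambda\sigma\Big)^t\right)=:\delta.$$

*All probes.* Run the algorithm on the family generated by the $z_j$ alone. Its probes and its output $\hat S$ do not depend on $x$. With probability at least $1-T\delta$, adding $x$ changes none of the probed cells, so the output is still $\hat S$.

By Lemma 3.2, $\hat S$ is $\epsilon$-optimal only if it contains at least $t$ items of $Q$. As all the $z_j$ are far, it must then be a subset of $S(x)$. This prescribes at least $t$ coordinates of $x$, which has probability at most $(4/\sigma)^t\le\delta$. Thus $2/3\le0.04+(T+1)\delta$, and the theorem follows. ∎

**Proof of Corollary 3.1.** Lemma 3.1 and the bucket scan described after Definition 2.1 give the upper bound. For $N=n^t$, Theorem 3.1 gives $T\ge n^{t-o(1)}$. Hence $1+t\rho\ge t$. ∎

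**Proof of Proposition 3.1.** Split the items into $\lceil n/s\rceil$ blocks of size at most $s$. Take a union $Z$ of at most $t$ blocks and a customer $\mathbf v$. Form the order that first lists the subsets of $Z$ of size at most $t$ by decreasing revenue. Break ties, and list the remaining assortments, lexicographically.

The query reads this cell for each $Z$ and returns the best assortment found. It is $\epsilon$-optimal by Lemma 3.1.

For fixed $Z$, the order is determined by the signs of $s^{O(1)}$ quadratic polynomials in at most $ts+1$ coordinates of $\mathbf v$. Any $K\ge r$ real polynomials of degree at most $D$ in $r$ variables have $(O(DK/r))^r$ sign patterns (Pollack and Roy, 1993). So each $Z$ needs only $\exp(O(s\log s))$ cells. Taking $s=\Theta(\ell/\log\ell)$ gives the last assertion. ∎

### B.3 Proofs for Data-Dependent Indexes

In this section, implied constants may also depend on $M$ and $P$, and $o(1)$ refers to $g\to\infty$.

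**Proof of Lemma 3.4.** We have $x(i)\in Q_i$ by the definition of $\psi_j$. Suppose that $z(i)\in Q_i$ for at least $t\ge2w-1$ indices $i$. For each $j$, the polynomials $\|\Lambda_jz(\tau)-u_j\|_2^2$ and $\psi_j(\tau)$ have degree at most $2w-2$ and agree at these indices. So they are equal. Evaluating at $\tau=j$ gives
$$\|\Lambda_jz(j)-u_j\|_2^2=\psi_j(j)=0.$$
Hence $\varphi(z)=\varphi(x)$.

The vectors $u_j$ have $gW$ integer entries in total, each of size $O(d^2B)=B^{1+o(1)}$. They therefore take at most $B^{gW(1+o(1))}=L^{1+1/M+o(1)}$ values. The polynomials $\psi_j$ have $O(1)$ integer coefficients in total, each of size $B^{O(1)}$. They take $B^{O(1)}=L^{o(1)}$ values. ∎

**Proof of Lemma 3.5.** Call $(x_0,\dots,x_r)\in\Omega^{r+1}$ *independent* if the differences $x_1-x_0,\dots,x_r-x_0$ are linearly independent over the field $\mathbb Q(\tau)$. We first show that such a tuple lies in one fiber with probability at most $L^{-r}$.

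Let $D(\tau)$ be the $d\times r$ matrix of differences. Some $r\times r$ minor is a nonzero polynomial, of degree at most $r(w-1)$. If $D(j)$ has rank $r-e$, then constant invertible column operations make $e$ columns vanish at $j$. So $(\tau-j)^e$ divides the minor. It follows that
$$\sum_{j=1}^W\operatorname{rank}D(j)\ge rW-r(w-1)\ge rwM.$$

A row of $\Lambda_j$ annihilates $D(j)$ with probability at most $B^{-\operatorname{rank}D(j)}$. Indeed, the equations determine $\operatorname{rank}D(j)$ of its entries from the others. All rows are independent, so the tuple lies in one fiber with probability at most $B^{-grwM}=L^{-r}$. The case $r=1$ proves (a).

For (b), an affine subspace of dimension $r$ over $\mathbb Q(\tau)$ contains at most $d^{wr}$ elements of $\Omega$. This is because it projects injectively onto some $r$ coordinates, and each coordinate has $d^w$ possible values. Choosing points one at a time, we see that any set of at least $K\ge2d^{wq}$ elements contains at least $(K/2)^{q+1}$ independent $(q+1)$-tuples.

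Take $K=2d^{wq}(1+|A|/L)$. The expected number of independent $(q+1)$-tuples from $A$ that lie in one fiber is at most $|A|^{q+1}L^{-q}$. By Markov's inequality, some fiber contains more than $K$ elements of $A$ with probability at most
$$L\left(\frac{2|A|}{LK}\right)^{q+1}\le L\,d^{-wq^2}\le L\,d^{-wg^3}=L^{1-g/M}.\qquad∎$$

**Proof of Lemma 3.6.** Put $\lambda=\ln(2m)$, so that $\sum_{I\subseteq[m]}e^{-\lambda|I|}\le e^{1/2}$. For a fixed set $A$,
$$\mathbb E\,e^{-\nu(A)}=\big(1-(1-e^{-1})\mu(A)\big)^{N_0}\le e^{-N_0\mu(A)/2}.$$
Hence $N_0\mu(A)/2-\nu(A)$ exceeds $y$ with probability at most $e^{-y}$.

Write $U^a_I=\bigcup_{i\in I}A_i^a$. By a union bound, with probability at least $1-2^be^{-b-5.5}\ge0.99$, all $a$ and $I$ satisfy
$$\tfrac12N_0\mu(U_I^a)-\nu(U_I^a)-\lambda|I|\le b+6.\tag{4}$$
If this event fails, take $I=\emptyset$. Otherwise, for the chosen advice $a$, take $I$ to maximize
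$$\Psi(I)=\tfrac14N_0\mu(U^a_I)-\nu(U^a_I)-2\lambda|I|.$$
Put $Y=(a,I)$ and $U=U_I^a$.

Since $\Psi(I)\ge\Psi(\emptyset)=0$, subtracting $\Psi(I)$ from the left side of (4) gives
$$\tfrac14N_0\mu(U)+\lambda|I|\le b+6.$$
This inequality also holds when $I=\emptyset$. It gives the bound on $\mu(U)$. It also leaves at most $e^{b+6.5}$ choices for $I$, so $Y$ has entropy at most $2b+7$.

Finally, on the event (4) we have $\Psi(I\cup\{i\})\le\Psi(I)$ for each $i$. This gives $\frac14N_0\mu(A_i^a\setminus U)\le\nu(A_i^a)+2\lambda$. ∎

**Proof of Theorem 3.2.** Put $N_0=\lfloor L/100\rfloor$ and $N=2^kN_0$. Then $N=n^{w/2-o(1)}$ and $b\le N_0/1000$.

*The instance.* Let $\mathcal S$ be generated by independent uniform elements $z_1,\dots,z_{N_0}$ of $\Omega$. Independently draw $\Lambda$ and a uniform index $J\in[N_0]$. The customer is $\mathbf v(Q(\Lambda,z_J))$. Fix the random bits of the index so that it succeeds within cost $T$ with probability at least $2/3$ on this distribution.

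The $z_j$ are distinct except with probability at most $10^{-4}$. By Lemmas 3.4 and 3.5(a), all $z_j$ with $j\ne J$ are far, except with probability at most $2N_0/L\le0.02$.

*Weights for the buckets.* For the bucket $\mathcal B_i$ specified by advice $a$, define
$$A^a_i=\{z\in\Omega:\ \mathcal B_i\text{ contains a member of }\mathcal D(z)\text{ with at least }t\text{ items}\}.$$
Distinct elements of $\Omega$ share fewer than $t$ items. So $\nu(A_i^a)\le|\mathcal B_i\cap\mathcal S|$ whenever the $z_j$ are distinct.

Apply Lemma 3.6 to obtain $Y$ and $U$, and give bucket $i$ the weight
$$\omega_i=1+|A_i^a\setminus U|/L=1+L\,\mu(A_i^a\setminus U).$$
The weights depend only on $Y$. Since $L\le200N_0$, on the event of that lemma we have $\omega_i\le2000\ln(2m)\,(1+\nu(A_i^a))$. Put $T'=2000\ln(2m)\,T=TL^{o(1)}$.

For $x\in\Omega$, consider the bucket sequence for the customer $\mathbf v(Q(\Lambda,x))$, and take its longest prefix of total weight at most $T'$. Let $E(Y,\Lambda,x)$ be the event that $x\in U$, or that $x\in A_i^a\setminus U$ for some bucket $i$ in this prefix.

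Suppose that the index succeeds within cost $T$, and that none of the three exceptional events above occurs. The scanned buckets then have total weight at most $T'$. By Lemma 3.2, the assortment found has at least $t$ items of $Q$, so it belongs to $\mathcal D(z_J)$. Thus $E(Y,\Lambda,z_J)$ holds, and
$$\Pr[E(Y,\Lambda,z_J)]\ge2/3-0.04.\tag{5}$$

*Replacing $z_J$ by a fresh sample.* The $z_j$ are independent, so their mutual informations with $Y$ sum to at most the entropy of $Y$, which is at most $2b+7$. Let $x$ be a fresh uniform element of $\Omega$. By Pinsker's and Jensen's inequalities, the total variation distance between $(Y,z_J)$ and $(Y,x)$ is at most
$$\sqrt{\frac{2b+7}{2N_0}}\le0.04$$
for large $g$. The matrices $\Lambda$ are independent of both pairs. So (5) gives
$$\Pr[E(Y,\Lambda,x)]\ge2/3-0.08.\tag{6}$$

*Counting.* Fix $Y$, and apply Lemma 3.5(b) to the $m$ sets $A_i^a\setminus U$. With probability at least $1-mL^{1-g/M}=1-o(1)$, every fiber contains at most $2d^{wq}\omega_i$ elements of $A_i^a\setminus U$, for every $i$. Fix such a $\Lambda$, and note that $d^{wq}=L^{o(1)}$.

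All elements with a given signature lie in one fiber and produce the same customer. Hence at most $2d^{wq}T'$ of them lie outside $U$ and satisfy $E$. Summing over the signatures with Lemma 3.4, and dividing by $|\Omega|=L^2$, we obtain
$$\Pr[E(Y,\Lambda,x)]\le\frac{4(b+6)}{N_0}+o(1)+T\,L^{-1+1/M+o(1)}.$$
The first term is at most $0.005$ for large $g$. Comparing with (6) gives $T\ge L^{1-1/M-o(1)}$. Since $N=\Theta(L)$ and $1/M<\eta$, we have $T\ge N^{1-\eta}$ for all large $g$. ∎

**Proof of Corollary 3.2.** On the instances of Theorem 3.2, $nN^\rho=N^{\rho+2/w+o(1)}$. Hence $\rho\ge1-2/w-\eta$ for every $\eta>0$. For the upper bound, use the single bucket that contains all assortments with at most $t$ items, and apply Lemma 3.1. ∎
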